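# The Price of a Unified Framework for Outlier-Robust PCA-like Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang & Xu (2015) make a PCA-like algorithm robust provided that it nearly solves its optimization problem on contaminated inputs too. We study algorithms that are only known to work on clean data, in the rank-one Gaussian spiked model. Suppose such an algorithm needs $n_0$ samples at signal strength $\lambda_0\ge1$, and may be called $T$ times as a black box, with $n_0\le T\le e^{cn_0}$. For an outlier fraction $\rho\le0.49$, a signal strength of order $\lambda_0\max\{1,\rho n_0/\log T\}$ suffices for constant expressed variance. In high enough dimension, no black-box framework can do with less.

Knowing the constraint does not remove the obstacle. If subexponentially secure one-way functions exist, there is a non-convex constraint in $\mathbb R^p$ for which polynomial time needs only $\mathrm{polylog}\,p$ clean samples, but needs $p/\log p$ samples under any fixed outlier fraction. For a class of non-negative rank-one tensors, we prove an arbitrarily large polynomial gap in the statistical query model.

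## 1. Statement of Main Results

Let $K\subset\mathbb R^p$ be a set of unit vectors, called the constraint, and let $\mathbf v\in K$ be unknown. An authentic sample is $\mathbf z=\sqrt\lambda\,\xi\mathbf v+\mathbf n$, where $\xi\sim\mathcal N(0,1)$ and $\mathbf n\sim\mathcal N(0,\mathbf I_p)$ are independent. Its law is denoted by $P_{\lambda,\mathbf v}$.

Fix $0<\rho<1/2$. We observe $\mathbf y_1,\dots,\mathbf y_n$, of which $t=n-\lfloor\rho n\rfloor$ are i.i.d. authentic samples. The rest are outliers, which may depend on the authentic samples, and the order is arbitrary. The parameters $\lambda,\rho$ are known. The expressed variance of a unit vector $\mathbf u$ is $\mathrm{E.V}(\mathbf u)=\langle\mathbf u,\mathbf v\rangle^2$.

We write $w(U)=1+\mathbb E\sup_{\mathbf u\in U}|\langle\mathbf g,\mathbf u\rangle|$ with $\mathbf g\sim\mathcal N(0,\mathbf I_p)$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The letters $C,c$ denote large and small universal constants.

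**Definition 1.** *A $(\lambda_0,n_0,\epsilon)$-PCA-like algorithm for $K$ is a possibly randomized map $\mathcal A:\mathbb R^{n_0\times p}\to K$ with the following property. For each $\mathbf v\in K$, if the rows are i.i.d. from $P_{\lambda_0,\mathbf v}$, the output has $\mathrm{E.V}\ge1-\epsilon$ with probability at least $0.9$.*

*A $T$-call framework is a randomized estimator that sees the observations and all numerical parameters, and calls $\mathcal A$ at most $T$ times on inputs of its choice. It is not told $K$. Its other computation is unrestricted.*

The framework of Yang & Xu (2015), which builds on Xu et al. (2013), has breakdown point $1/2$. It needs an algorithm that is nearly optimal on each reweighted covariance matrix it meets, outliers included. Many algorithms for structured PCA come only with a guarantee like Definition 1. Can they all be made robust as well?

The best-studied cases suggest that they can. Efficient robust algorithms essentially match the sample sizes of efficient non-robust ones for standard PCA (Jambulapati et al., 2020) and for sparse PCA (Balakrishnan et al., 2017). Ivkov & Schramm (2026) make approximate message passing robust in a different corruption model. Particular algorithms are known to be fragile (d'Orsi et al., 2020; Iakovidis & Pensia, 2026), but that does not preclude repairing them. We show that the general answer is no, and that the price is governed by

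$$\lambda^*\triangleq\lambda_0\max\Big\{1,\frac{\rho n_0}{\log T}\Big\}.$$

### 1.1. Upper Bound of the Required Signal Strength

Let $V(\mathbf u)$ be $1/t$ times the sum of the $t$ smallest values of $\langle\mathbf y_i,\mathbf u\rangle^2$. This is the robust variance estimator of Xu et al. (2013). For $g\sim\mathcal N(0,1)$, define $\tau_\rho$ and $\mathcal V_\rho$ by

$$\mathbb P[g^2\le\tau_\rho]=\frac{1-2\rho}{1-\rho},\qquad \mathcal V_\rho=\mathbb E\big[g^2\mathbf 1(g^2\le\tau_\rho)\big].$$

Then $\mathcal V_\rho>0$ and $1-\mathcal V_\rho=O(\rho\log(1/\rho))$.

Set $b=\min\{n_0,\lfloor\log T/(8\rho)\rfloor\}$ and $\bar a=D\sqrt{\lambda_0n_0/(\lambda b)}$, where $D$ is a constant fixed in Section 3. Our framework makes $T$ independent trials:

1. Draw $b$ observations without replacement, as the rows of $\mathbf Y_S$. Draw $a$ uniformly from $[0,\bar a]$.
2. Form $a\mathbf Y_S+\sqrt{1-a^2}\,\mathbf Z'$ with $\mathbf Z'$ standard Gaussian, and append $n_0-b$ standard Gaussian rows.
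3. Multiply on the left by a uniformly random orthogonal matrix, and run $\mathcal A$.

It returns the output with the largest value of $V$. Apart from the calls, its running time is polynomial in $T,n,n_0,p$.

**Theorem 1.** *Let $\mathcal A$ be a $(\lambda_0,n_0,\epsilon)$-PCA-like algorithm for $K$, and let $\delta\in(0,1)$. Suppose that $T\ge\max\{n_0,C\}$, $\lambda\ge C\lambda^*$ and $n\ge C\big(b+w(K)^2\delta^{-2}\log(1/\rho)\big)$. Then, with probability at least $0.9$,*

$$\mathrm{E.V}\ge(\mathcal V_\rho-\delta)(1-\epsilon)-\frac{1-\mathcal V_\rho+\delta}{\lambda}.\tag{1}$$

*Proof.* See Section 3. □

Searching for an outlier-free subsample goes back to Fischler & Bolles (1981), and to Kearns & Li (1993) in learning theory. Padding and rotating Gaussian data are standard in average-case reductions (Brennan et al., 2018). Our main result is that this simple combination cannot be improved.

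### 1.2. Lower Bound for Black-box Frameworks

The lower bound holds even if the framework also has a linear optimization oracle for a convex description of the constraint. Given $\mathbf x\neq0$, such an oracle for a convex body $B$ returns a maximizer of $\langle\mathbf x,\cdot\rangle$ over $B$.

**Theorem 2.** *Suppose that $\lambda_0\ge1$, $T\ge2$, $n_0\ge C\log T$, and*

$$\lambda\le c\lambda^*,\qquad (1+\lambda)n+\lambda_0n_0\le c\sqrt p.$$

*For every framework making at most $T$ oracle calls in total, there exist*

- *a constraint $K$ with $w(K)\le3$, and a $(\lambda_0,n_0,0)$-PCA-like algorithm for $K$;*
- *a convex body $B$ whose unit vectors are exactly $K$, with $w(B)\le3+\sqrt{\lambda_0n_0}$;*
- *a vector $\mathbf v\in K$, and outliers independent of the authentic samples,*

*such that the framework, given the algorithm and the linear optimization oracle of $B$, has $\mathrm{E.V}\le p^{-1/4}$ with probability at least $0.8$.*

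*Proof.* See Section 4. □

The two theorems match.

**Corollary 1.** *Let $\lambda_0\ge1$, $\epsilon\le1/2$, $\rho\le0.49$ and $C\le n_0\le T\le e^{cn_0}$. If $\lambda\ge C\lambda^*$, one $T$-call framework achieves $\mathrm{E.V}\ge c$ for all constraints and algorithms, with the sample size and probability of Theorem 1. If $\lambda\le c\lambda^*$, then for any $n$ and all large enough $p$, no $T$-call framework does.*

For example, if the signal may exceed $\lambda_0$ only by a constant factor, the tolerable outlier fraction is of order $\log T/n_0$. With polynomially many calls, this is logarithmically many outliers among $n_0$ samples. So the assumption of Yang & Xu cannot be replaced by a clean-data guarantee, even together with linear optimization over the constraint.

### 1.3. Lower Bounds for Known Constraints

We next allow estimators that know $K$ and may be designed from scratch. The results rest on the fact that outliers can erase any small part of the principal component.

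**Lemma 1.** *Let $\mathbf v=\mathbf v_a+\mathbf v_b$ with $\sqrt\lambda\,\|\mathbf v_a\|\le\rho/(8\log p)$ and $p\ge2$. Then there is a law $R$ such that $(1-\rho/2)P_{\lambda,\mathbf v}+(\rho/2)R$ is within total variation distance $p^{-2}$ of $\mathcal N(0,\mathbf I+\lambda\mathbf v_b\mathbf v_b^\top)$.*

*Proof.* See Section 5. □

Call a family $G:\{\pm1\}^m\to\{\pm1\}^q$, with $m\le q$, a *pseudorandom generator* if it is computable in time $\mathrm{poly}(q)$ and no circuits of size $\mathrm{poly}(q)$ distinguish its output from uniform with advantage above $1/\log q$, for large $q$. By Håstad et al. (1999), one-way functions secure against polynomial-size circuits give $m\le q^\theta$ for any fixed $\theta>0$. Subexponentially secure ones give $m=\mathrm{polylog}\,q$.

**Theorem 3.** *Let $G$ be a pseudorandom generator, let $p=1+m+q$ be large, and put $L=\log p$. Suppose that $\lambda_0\ge1$, $n_0\ge16L^2$ and $\lambda_0n_0\ge16mL^3$. Let $\eta^2=16mL^2/(\lambda_0n_0)$ and $\omega^2=1-\eta^2-1/L$, and let $K$ consist of the vectors*

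$$\mathbf v(\mathbf s)=\Big(\frac1{\sqrt L},\ \frac{\eta\,\mathbf s}{\sqrt m},\ \frac{\omega\,G(\mathbf s)}{\sqrt q}\Big),\qquad \mathbf s\in\{\pm1\}^m.$$

*(a) $K$ has a polynomial-time $(\lambda_0,n_0,0)$-PCA-like algorithm, and $w(K)\le C\sqrt m$.*

*(b) Suppose that*

$$1\le\lambda\le\frac{\rho^2\lambda_0n_0}{1024\,mL^4},\qquad \frac L\rho\le n\le\frac p{\lambda L}.$$

*Then every estimator computed by circuits of size $\mathrm{poly}(p)$ has $\mathbb E[\mathrm{E.V}]\le C/L$ for some $\mathbf v\in K$ and some outliers independent of the authentic samples.*

*Proof.* See Section 5. □

For fixed $\rho$ and $T=p$, the signal threshold in (b) is within a factor $O(m\log^3p)$ of $\lambda^*$. Taking $\lambda=\lambda_0=1$ and $n_0=\lceil1024\,mL^4/\rho^2\rceil$, and using Lemma 5 below, gives the following.

**Corollary 2.** *Assume that subexponentially secure one-way functions exist. Fix $\rho$ and let $\lambda=1$. There are constraints in $\mathbb R^p$ for which:*

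1. *without outliers, $\mathrm{polylog}\,p$ samples give exact recovery in polynomial time;*
2. *with outliers, $\mathrm{polylog}\,p$ samples give $\mathrm{E.V}\ge1-O(\rho\log(1/\rho))$ by exhaustive search;*
3. *with outliers, every polynomial-time estimator has worst-case $\mathbb E[\mathrm{E.V}]\to0$ for $\rho^{-1}\log p\le n\le p/\log p$.*

Robust PCA with no constraint at all needs about $p$ samples, so the outliers take away essentially the whole benefit of the constraint. Hiding a key in fragile coordinates is an idea from work on adversarial examples (Bubeck et al., 2019; Degwekar et al., 2019). Quadratic gaps caused by outliers are known for sparse mean estimation (Diakonikolas et al., 2017; Brennan & Bresler, 2020).

A similar gap occurs in non-negative multiway PCA, without cryptography. A *statistical query* of tolerance $\tau$ is a function $\phi:\mathbb R^p\to[-1,1]$. It is answered by any number within $\tau$ of its expectation under the data law. Tolerance $\tau$ corresponds to about $\tau^{-2}$ samples.

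**Theorem 4.** *Fix $k\ge2$, $\rho$ and $\theta\in(0,1/2)$. Let $d$ be large, $p=d^k$, $\lambda=1/2$, $\mathbf e=\mathbf 1/\sqrt d\in\mathbb R^d$, and $\eta^2=d^{-1}\lfloor\rho^2d/(32k\log^2p)\rfloor$. Let*

$$K=\{\mathbf u_1\otimes\cdots\otimes\mathbf u_k:\ \mathbf u_j\ge0,\ \|\mathbf u_j\|=1,\ \langle\mathbf u_j,\mathbf e\rangle\ge\eta\}.$$

*In the following, implied constants may depend on $k,\rho,\theta$.*

*(a) Without outliers, $O(\epsilon^{-1}d\log^{4(k-1)}p)$ samples give $\mathrm{E.V}\ge1-\epsilon$ in polynomial time, with probability $0.9$. Also $w(K)=O(\sqrt d)$, so with outliers, exhaustive search achieves (1) with $\epsilon=0$ from $O(d/\delta^2)$ samples.*

*(b) Consider any algorithm making at most $\exp(d^\theta)$ statistical queries of tolerance $2p^{-1/2+\theta}$. For some $\mathbf v\in K$, some data law $(1-\rho/2)P_{\lambda,\mathbf v}+(\rho/2)R$ and some valid answers, it has $\mathbb E[\mathrm{E.V}]=O(\log^{-2}p)$.*

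*Proof.* See Section 5. □

In this model, outliers raise the sample size from about $p^{1/k}$ to at least $p^{1-2\theta}$.

Two questions are left open. Theorem 1 treats only one Gaussian component. When $\rho\to0$, Theorem 3 gives a price of $\rho^2$ where Theorem 2 gives $\rho$, and we do not know which is correct for estimators that know $K$.

## 2. Useful Concentration Results

### 2.1. Standard Inequalities

**Lemma 2.** *(Laurent & Massart, 2000) For a matrix $\mathbf M$, a standard Gaussian vector $\mathbf g$ and $\ell>0$, each of the two inequalities*

$$-2\|\mathbf M\|\|\mathbf M\|_F\sqrt\ell\ \le\ \|\mathbf M\mathbf g\|^2-\|\mathbf M\|_F^2\ \le\ 2\|\mathbf M\|\|\mathbf M\|_F\sqrt\ell+2\|\mathbf M\|^2\ell$$

*fails with probability at most $e^{-\ell}$.*

**Lemma 3.** *(Gordon, 1985; Vershynin, 2012) Let $\mathbf Z$ be a $t\times p$ standard Gaussian matrix and $U$ a set of unit vectors. With probability at least $1-e^{-s^2/2}$,*

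$$\sup_{\mathbf x\in U}\|\mathbf Z\mathbf x\|\le\sqrt t+w(U)+s.$$

*If $t\ge p$, then with probability at least $1-2e^{-s^2/2}$ all singular values of $\mathbf Z$ are within $\sqrt p+s$ of $\sqrt t$.*

**Lemma 4.** *(Hoeffding, 1963) Let $f$ be a symmetric function of $b$ arguments with values in $[0,1]$. Its average over all $b$-subsets of $t$ i.i.d. variables is below $\mathbb Ef-s$ with probability at most $\exp(-2\lfloor t/b\rfloor s^2)$.*

We also use the following consequence of the Chernoff bound. Among $n$ draws from $(1-\rho/2)P_{\lambda,\mathbf v}+(\rho/2)R$, at most $\rho n$ come from $R$, except with probability $e^{-\rho n/6}$. Up to this error, such draws are valid observations, since surplus draws from $P_{\lambda,\mathbf v}$ may be counted as outliers.

### 2.2. Concentration of the Robust Variance Estimator

**Lemma 5.** *Suppose that $n\ge Cw(K)^2\delta^{-2}\log(1/\rho)$. With probability at least $0.99$, the following holds for all outliers and all $K'\subset K$. If $K'$ contains a vector with $\mathrm{E.V}\ge1-\epsilon$, then any maximizer of $V$ over $K'$ satisfies (1).*

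*Proof.* Let $\boldsymbol\Sigma=\mathbf I+\lambda\mathbf v\mathbf v^\top$, $\sigma_{\mathbf u}^2=1+\lambda\langle\mathbf u,\mathbf v\rangle^2$ and $U=\{\boldsymbol\Sigma^{1/2}\mathbf u/\sigma_{\mathbf u}:\mathbf u\in K\}$. Each element of $U$ is a unit vector of the form $c_1\mathbf u+c_2\mathbf v$ with $|c_1|,|c_2|\le1$. Hence $w(U)\le2w(K)$. Write $\mathbf z_i=\boldsymbol\Sigma^{1/2}\mathbf g_i$ and $x_i=\langle\mathbf z_i,\mathbf u\rangle/\sigma_{\mathbf u}$.

The $t$ smallest squared projections sum to at most the authentic ones. So $V(\mathbf u)/\sigma_{\mathbf u}^2\le t^{-1}\sum_ix_i^2$. By Lemma 3, this is at most $1+\delta/2$ uniformly over $K$, with probability $0.995$.

The $t$ smallest squared projections also include at least $t-\lfloor\rho n\rfloor\ge t(1-2\rho)/(1-\rho)$ authentic ones. Since $x^2\ge\tau_\rho-(\tau_\rho-x^2)_+$,

$$\frac{V(\mathbf u)}{\sigma_{\mathbf u}^2}\ge\frac{1-2\rho}{1-\rho}\,\tau_\rho-\frac1t\sum_{i=1}^t(\tau_\rho-x_i^2)_+.$$

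The right side has expectation $\mathcal V_\rho$. The function $(\tau_\rho-x^2)_+$ is $2\sqrt{\tau_\rho}$-Lipschitz, and $\tau_\rho\le2\log(2/\rho)$. By symmetrization and the contraction inequality (Ledoux & Talagrand, 1991), the expected uniform deviation is at most $C\sqrt{\tau_\rho/t}\,w(U)$. Markov's inequality gives $V(\mathbf u)/\sigma_{\mathbf u}^2\ge\mathcal V_\rho-\delta/2$ on $K$, with probability $0.995$.

If $\mathcal V_\rho\le\delta$, then (1) is trivial. Otherwise the maximizer $\hat{\mathbf u}$ satisfies

$$\sigma_{\hat{\mathbf u}}^2\ge\frac{\mathcal V_\rho-\delta/2}{1+\delta/2}\big(1+\lambda(1-\epsilon)\big)\ge(\mathcal V_\rho-\delta)\big(1+\lambda(1-\epsilon)\big),$$

which rearranges to (1). □

## 3. Proofs of Section 1.1

### 3.1. Proof of Theorem 1

*Proof.* Call a trial successful if its output has $\mathrm{E.V}\ge1-\epsilon$. By Lemma 5, it suffices to show that some trial succeeds with probability at least $0.98$.

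Consider a batch of $b$ authentic samples, $\mathbf Y_S=\sqrt\lambda\,\boldsymbol\xi\mathbf v^\top+\mathbf Z$. Let $\chi$ be the norm of an independent standard Gaussian vector in $\mathbb R^{n_0}$. Fix a universal $D$ such that the event

$$\mathcal E=\{b/D\le\|\boldsymbol\xi\|^2\le Db,\ \ \chi^2\le Dn_0\}$$

has probability at least $0.9$ for all $b,n_0\ge1$. Since $\lambda_0n_0/b\le16\lambda^*$, the assumption on $\lambda$ gives $\bar a\le1$.

Define the ideal attenuation

$$a^*=\frac{\sqrt{\lambda_0}\,\chi}{\sqrt\lambda\,\|\boldsymbol\xi\|}.$$

On $\mathcal E$ we have $a^*\le\bar a$. Given $(\boldsymbol\xi,\chi)$ in $\mathcal E$, a trial run with $a^*$ passes to $\mathcal A$ the matrix $\sqrt{\lambda_0}\,\chi\,\mathbf o\mathbf v^\top+\mathbf Z''$. Here $\mathbf o$ is uniform on the unit sphere of $\mathbb R^{n_0}$, and $\mathbf Z''$ is an independent standard Gaussian matrix. Averaged over the unconditioned law of $\chi$, this is exactly a clean sample from $P_{\lambda_0,\mathbf v}$.

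Let $f(\boldsymbol\xi,\mathbf Z)$ be the conditional probability that $\mathcal E$ holds and the ideal trial succeeds. Then $\mathbb Ef\ge0.9-0.1=0.8$.

The density of $\chi$ is at most $1$. So when $\|\boldsymbol\xi\|^2\le Db$, the conditional density of $a^*$ is at most

$$\sqrt{\lambda Db/\lambda_0}=D^{3/2}\sqrt{n_0}\,/\,\bar a.$$

The actual attenuation has density $1/\bar a$ on $[0,\bar a]$. The actual trial on this batch therefore succeeds with probability at least $f/(D^{3/2}\sqrt{n_0})$.

The random rotation makes $f$ symmetric in the $b$ samples. By Lemma 4 and $t\ge30b$, with probability $0.99$ its average over all authentic batches is at least $1/2$. This event does not involve the outliers.

Fix such data. Since $n\ge11b$, a random batch is entirely authentic with probability at least

$$(1-1.1\rho)^b\ge e^{-2\rho b}\ge T^{-1/4},$$

and it is then uniform among the authentic batches. As $T\ge n_0$, each trial succeeds with probability at least $cT^{-3/4}$. All $T$ trials fail with probability at most $\exp(-cT^{1/4})\le0.01$. □

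## 4. Proofs of Section 1.2

Put

$$\Lambda=\lambda_0n_0,\qquad b^*=\min\{n_0,(\log T)/\rho\},\qquad \ell=\log(1000T)\le11\log T.$$

Then $\lambda^*=\Lambda/b^*$ and $b^*\ge\log T$. The assumptions give $\Lambda\ge n_0\ge C\ell$ and $\Lambda/\lambda\ge b^*/c$, and they force $p$ to be large.

The proof of Theorem 2 has three steps:

1. Construct an algorithm that answers only if its input contains the signal and is free of a secret second direction. The outliers carry that direction.
2. Show that the observations are nearly independent of the latent coefficients and of the positions of the outliers.
3. Show that any query containing enough signal must then contain the second direction too.

### 4.1. Step 1

Let $\mathbf u,\mathbf u'\sim\mathcal N(0,\mathbf I_p/p)$ be independent, and let $\mathbf v=\mathbf u/\|\mathbf u\|$. With $\mathbf e_1$ the first coordinate vector and $r=\sqrt{\Lambda/p}<1$, set

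$$K=\{\pm\mathbf e_1,\pm\mathbf v\},\qquad B=\mathrm{conv}\big(K\cup\{\mathbf x:\|\mathbf x\|\le r\}\big).$$

The claims on $w(K)$, $w(B)$ and the unit vectors of $B$ are immediate.

For $\mathbf X\in\mathbb R^{n_0\times p}$, let $S(\mathbf X,\mathbf x)=\|\mathbf X\mathbf x\|^2-\|\mathbf X\|_F^2/p$. We say that $\mathbf X$ is *accepted* if

$$\|\mathbf X\|\le2\sqrt p,\qquad S(\mathbf X,\mathbf u)\ge\Lambda/2,\qquad S(\mathbf X,\mathbf u')<\Lambda/2.$$

The algorithm $\mathcal A$ returns $\mathbf v$ on accepted inputs and $\mathbf e_1$ otherwise.

Let $\mathcal G$ be the event that $\|\mathbf u\|^2-1$, $\|\mathbf u'\|^2-1$, $\langle\mathbf u,\mathbf u'\rangle$ and $\langle\mathbf u,\mathbf e_1\rangle$ are all at most $C_0/\sqrt p$ in absolute value. For a universal $C_0$, it has probability at least $0.99$.

**Lemma 6.** *On $\mathcal G$, $\mathcal A$ is a $(\lambda_0,n_0,0)$-PCA-like algorithm for $K$.*

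*Proof.* Let $\mathbf X$ have rows from $P_{\lambda_0,\mathbf v'}$ with $\mathbf v'\in K$. By Lemma 3 and $\Lambda\le c\sqrt p$, we have $\|\mathbf X\|\le2\sqrt p$ with probability $0.99$. For $\mathbf x\in\{\mathbf u,\mathbf u'\}$,

$$\mathbb ES(\mathbf X,\mathbf x)=n_0(\|\mathbf x\|^2-1)+\Lambda\big(\langle\mathbf x,\mathbf v'\rangle^2-1/p\big),$$

$$\mathrm{Var}\,S(\mathbf X,\mathbf x)\le2n_0(1+\lambda_0)^2\|\mathbf x\mathbf x^\top-\mathbf I/p\|_F^2\le C\Lambda^2/n_0.$$

For $(\mathbf x,\mathbf v')=(\mathbf u,\pm\mathbf v)$, the mean is within $\Lambda/10$ of $\Lambda$. For $(\mathbf u',\pm\mathbf v)$ and $(\mathbf u,\pm\mathbf e_1)$, it is within $\Lambda/10$ of $0$. Since $n_0$ is large, Chebyshev's inequality shows that with probability $0.9$ the input is accepted if $\mathbf v'=\pm\mathbf v$ and rejected if $\mathbf v'=\pm\mathbf e_1$. □

The observations are

$$\mathbf y_i=\alpha_i\mathbf v+\beta_i\mathbf u'+\mathbf n_i,\qquad \alpha_i=\sqrt\lambda\,\xi_i,\qquad \beta_i=\sqrt{300\lambda/\rho}\;o_i\zeta_i.\tag{5}$$

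Here the $\xi_i,\zeta_i$ are standard Gaussian, the $o_i$ are Bernoulli$(\rho/2)$, and all are independent. If $\rho n<30$, we set $o_i=0$ instead. By Section 2.1, these are valid observations except with probability $0.01$. Let $\mathbf Y$ be the matrix with rows $\mathbf y_i^\top$.

### 4.2. Step 2

In the *reversed model*, $\mathbf Y$ is a standard Gaussian matrix independent of $(\boldsymbol\alpha,\boldsymbol\beta)$, and

$$\mathbf u=\frac{\mathbf Y^\top\boldsymbol\alpha}p+\frac{\mathbf h}{\sqrt p},\qquad \mathbf u'=\frac{\mathbf Y^\top\boldsymbol\beta}p+\frac{\mathbf h'}{\sqrt p},$$

where $\mathbf h,\mathbf h'$ are independent standard Gaussian vectors.

**Lemma 7.** *The laws of $(\mathbf Y,\mathbf u,\mathbf u')$ under (5) and under the reversed model are within total variation distance $0.03$.*

*Proof.* First replace $\mathbf v$ by $\mathbf u$ in (5). Given $(\mathbf u,\mathbf u',\boldsymbol\beta)$, this only changes the variance of each row along $\mathbf v$, from $1+\lambda$ to $1+\lambda\|\mathbf u\|^2$. On $\mathcal G$, the total Kullback–Leibler divergence is at most $Cn/p$. By Pinsker's inequality, the replacement costs at most $0.02$, including the probability of $\mathcal G^c$.

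Now condition on $(\boldsymbol\alpha,\boldsymbol\beta)$, and put $\mathbf H=[\boldsymbol\alpha\ \ \boldsymbol\beta]/\sqrt p\in\mathbb R^{n\times2}$. Let $\mathbf y$ be the $j$th column of $\mathbf Y$, and let $\mathbf x=\sqrt p\,(u_j,u_j')^\top$. In both models the $p$ pairs $(\mathbf x,\mathbf y)$ are i.i.d.

In the first model, $\mathbf x$ and $\mathbf y-\mathbf H\mathbf x$ are independent standard Gaussian vectors. In the reversed model, $\mathbf y$ and $\mathbf x-\mathbf H^\top\mathbf y$ are. The two densities have the same normalizing constant. The divergence for one pair, with the expectation taken in the first model, is therefore

$$\tfrac12\,\mathbb E\big[\|\mathbf y\|^2+\|\mathbf x-\mathbf H^\top\mathbf y\|^2\big]-\tfrac12(n+2)=\tfrac12\big[2\|\mathbf H\|_F^2+\|\mathbf I-\mathbf H^\top\mathbf H\|_F^2-2\big]=\tfrac12\|\mathbf H^\top\mathbf H\|_F^2.$$

The total divergence is at most $(\|\boldsymbol\alpha\|^2+\|\boldsymbol\beta\|^2)^2/(2p)$. Pinsker's inequality and averaging bound the distance by

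$$\frac{\mathbb E(\|\boldsymbol\alpha\|^2+\|\boldsymbol\beta\|^2)}{2\sqrt p}\le\frac{76\lambda n}{\sqrt p}\le0.01.\qquad\square$$

### 4.3. Step 3

**Lemma 8.** *In the reversed model, fix $\mathbf Y$ with $\|\mathbf Y\|\le2\sqrt p$.*

*(a) Any fixed $\mathbf X$ is accepted with probability at most $10e^{-\ell}$.*

*(b) For any fixed unit vector $\mathbf x$, we have $\mathbb E\langle\mathbf x,\mathbf u\rangle^2\le(4\lambda+1)/p$ and $\mathbb P[|\langle\mathbf x,\mathbf u\rangle|\ge r/2]\le2e^{-\ell}$.*

*Proof.* (a) We may assume $\|\mathbf X\|\le2\sqrt p$. Put $\mathbf M=\mathbf X\mathbf Y^\top/p$ and $\mathbf N=\mathbf X/\sqrt p$. Then $\|\mathbf M\|\le4$, $\|\mathbf N\|\le2$ and $\|\mathbf N\|_F\le2\sqrt{n_0}$. Since $\mathbf X\mathbf u=\mathbf M\boldsymbol\alpha+\mathbf N\mathbf h$,

$$S(\mathbf X,\mathbf u)=\|\mathbf M\boldsymbol\alpha\|^2+2\langle\mathbf M\boldsymbol\alpha,\mathbf N\mathbf h\rangle+\big(\|\mathbf N\mathbf h\|^2-\|\mathbf N\|_F^2\big).$$

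Except with probability $2e^{-\ell}$, the middle term has absolute value at most

$$4\sqrt{2\ell}\,\|\mathbf M\boldsymbol\alpha\|\le\tfrac12\|\mathbf M\boldsymbol\alpha\|^2+16\ell.$$

By Lemma 2, except with probability $2e^{-\ell}$, the last term has absolute value at most $8\sqrt{n_0\ell}+8\ell$. Since $\Lambda\ge n_0\ge C\ell$, we get

$$\tfrac12\|\mathbf M\boldsymbol\alpha\|^2-\Lambda/4\le S(\mathbf X,\mathbf u)\le\tfrac32\|\mathbf M\boldsymbol\alpha\|^2+\Lambda/4.$$

The same holds with $(\mathbf u',\boldsymbol\beta)$ in place of $(\mathbf u,\boldsymbol\alpha)$. Outside an event of probability $8e^{-\ell}$, acceptance thus requires both

$$\|\mathbf M\boldsymbol\alpha\|^2\ge\Lambda/6\qquad\text{and}\qquad\|\mathbf M\boldsymbol\beta\|^2<3\Lambda/2.\tag{6}$$

Let $F=\|\mathbf M\|_F^2$, which measures how many observations the query uses. Let $F_0=\Lambda/(24\lambda)$, so that $F_0\ge b^*/(24c)$.

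*Case $F<F_0$.* By Lemma 2, except with probability $e^{-\ell}$,

$$\|\mathbf M\boldsymbol\alpha\|^2\le\lambda(2F+48\ell)<\Lambda/12+48\lambda\ell<\Lambda/6.$$

The last step uses $\Lambda/\lambda\ge(\log T)/c$. So the first condition in (6) fails.

*Case $F\ge F_0$.* We always have $F\le16\min\{n_0,n\}$. For small $c$, this forces $b^*=(\log T)/\rho$ and $\rho n\ge30$. It follows that $\rho F\ge\rho F_0\ge1024\,\ell$.

Let $\mathbf M_i$ be the columns of $\mathbf M$, and put $F'=\sum_io_i\|\mathbf M_i\|^2$. This is a sum of independent terms in $[0,16]$ with mean $\rho F/2$. By the Chernoff bound, $F'\ge\rho F/4\ge256\,\ell$ except with probability $e^{-\rho F/256}\le e^{-\ell}$.

Given such $o_i$, Lemma 2 yields, except with probability $e^{-\ell}$,

$$\Big\|\sum_io_i\zeta_i\mathbf M_i\Big\|^2\ge F'-8\sqrt{F'\ell}\ge F'/2.$$

Therefore

$$\|\mathbf M\boldsymbol\beta\|^2\ge\frac{300\lambda}\rho\cdot\frac{\rho F_0}8=\frac{300}{192}\Lambda>\frac32\Lambda,$$

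and the second condition in (6) fails.

(b) The variable $\sqrt p\,\langle\mathbf x,\mathbf u\rangle=\langle\mathbf Y\mathbf x,\boldsymbol\alpha\rangle/\sqrt p+\langle\mathbf x,\mathbf h\rangle$ is a centered Gaussian with variance at most $4\lambda+1$. The tail bound follows from $\sqrt p\,r/2=\sqrt\Lambda/2$ and $\Lambda\ge8\ell(4\lambda+1)$. □

### 4.4. Proof of Theorem 2

*Proof.* Consider the *default run* of the framework. In it, calls to $\mathcal A$ are answered by $\mathbf e_1$, and linear queries are answered for the body $\mathrm{conv}(\{\pm\mathbf e_1\}\cup\{\mathbf x:\|\mathbf x\|\le r\})$. Its queries and its output $\hat{\mathbf u}$ depend only on $\mathbf Y$ and the framework's coins. We may normalize the linear queries to unit length.

Call the default run *bad* if one of the following occurs:

- a matrix query is accepted;
- a linear query $\mathbf x$ has $|\langle\mathbf x,\mathbf u\rangle|\ge r/2$;
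- $\langle\hat{\mathbf u},\mathbf u\rangle^2>p^{-1/4}/4$.

In the reversed model, $\|\mathbf Y\|\le2\sqrt p$ with probability $0.99$. Condition on such a $\mathbf Y$ and on the coins. By Lemma 8, the first two events have total probability at most $10Te^{-\ell}=0.01$. By Lemma 8(b) and Markov's inequality, the third has probability at most $20p^{-1/4}\le0.01$. Lemma 7 then shows that under (5) the run is bad with probability at most $0.06$.

On $\mathcal G$ we have $\|\mathbf u\|\ge1/2$. If the run is not bad, every linear query has $|\langle\mathbf x,\mathbf v\rangle|<r$, so all default answers are correct. The real run then coincides with the default run, and $\mathrm{E.V}\le p^{-1/4}$.

Adding the probabilities of $\mathcal G^c$ and of too many outliers, the total exceptional probability is at most $0.1$. Hence some fixed $(\mathbf u,\mathbf u')\in\mathcal G$ has conditional exceptional probability at most $0.2$. For that pair, Lemma 6 shows that $\mathcal A$ is a valid algorithm. □

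Corollary 1 follows from Theorem 2, and from Theorem 1 with $\delta=\mathcal V_{0.49}/2$.

## 5. Proofs of Section 1.3

### 5.1. Proof of Lemma 1

*Proof.* Let $f$ and $f_0$ be the joint densities of $(\xi,\mathbf y)$ for $\mathbf y=\sqrt\lambda\,\xi\mathbf v+\mathbf n$ and $\mathbf y=\sqrt\lambda\,\xi\mathbf v_b+\mathbf n$. Put $\alpha=\sqrt\lambda\,\|\mathbf v_a\|\le1$, which we may assume positive. Under $f$, with $g=\langle\mathbf n,\mathbf v_a\rangle/\|\mathbf v_a\|$,

$$\log(f/f_0)=\alpha^2\xi^2/2+\alpha\xi g\le\alpha(\xi^2+g^2).$$

Consequently,

$$\mu\triangleq\int\big((1-\rho/2)f-f_0\big)_+\le\mathbb P\big[\alpha(\xi^2+g^2)>\rho/2\big]=e^{-\rho/(4\alpha)}\le p^{-2}.$$

The function $(f_0-(1-\rho/2)f)_+$ has integral $\rho/2+\mu$. Normalize it to a density $f_1$. Then the positive part of $(1-\rho/2)f+(\rho/2)f_1-f_0$ has integral exactly $\mu$. Take $R$ to be the $\mathbf y$-marginal of $f_1$. □

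### 5.2. Proof of Theorem 3

*Proof.* (a) Since $|K|\le2^m$, we have $w(K)\le C\sqrt m$.

Index the first coordinate by $0$ and the next $m$ by $1,\dots,m$. The algorithm sets $\hat s_j=\mathrm{sign}\sum_iy_{i0}y_{ij}$ and returns $\mathbf v(\hat{\mathbf s})$.

Put $\nu=\lambda_0\eta^2/m=16L^2/n_0\le1$. The Gaussian pair $(y_0,y_j)$ has correlation $s_j\varrho$, where $\varrho>0$ and

$$\varrho^2=\frac{\lambda_0/L}{1+\lambda_0/L}\cdot\frac\nu{1+\nu}\ge\frac\nu{4L}=\frac{4L}{n_0}.$$

Standardize both coordinates and condition on the $y_{i0}$. The Gaussian tail bound gives

$$\mathbb P[\hat s_j\neq s_j]\le\mathbb E\exp\Big(-\frac{\varrho^2\sum_iy_{i0}^2}{2(1-\varrho^2)}\Big)=(1-\varrho^2)^{n_0/2}\le p^{-2}.$$

A union bound over $j$ proves (a).

(b) Let $\mathbf v_a$ be the middle block of $\mathbf v(\mathbf s)$. The bound on $\lambda$ says that $\sqrt\lambda\,\eta\le\rho/(8L)$, so Lemma 1 applies. For $\mathbf x\in\{\pm1\}^q$, define

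$$Q_{\mathbf x}=\mathcal N(0,\mathbf I+\lambda\mathbf v_{\mathbf x}\mathbf v_{\mathbf x}^\top),\qquad\mathbf v_{\mathbf x}=(L^{-1/2},\,0,\,\omega\mathbf x/\sqrt q).$$

By Lemma 1 and Section 2.1, there are outliers for which the observations are i.i.d. from $Q_{G(\mathbf s)}$, up to total variation $np^{-2}+e^{-\rho n/6}\le C/L$.

Let $\hat{\mathbf u}'$ be the last block of the estimator's output. Since $\eta^2\le1/L$,

$$\mathrm{E.V}\le\frac6L+\frac{3\langle\hat{\mathbf u}',G(\mathbf s)\rangle^2}q.\tag{7}$$

Consider the following test of a string $\mathbf x$. Draw $n$ points from $Q_{\mathbf x}$, run the estimator, and accept with probability $\langle\hat{\mathbf u}',\mathbf x\rangle^2/q$. The estimator reads polynomially many bits, so polynomial-size circuits implement this test up to error $1/p$.

Suppose that $\mathbf x$ is uniform. Given the data and the latent vector $\boldsymbol\xi$, its coordinates are independent, with means $\tanh(\sqrt\gamma\,W_j)$. Here $\gamma=\lambda\omega^2\|\boldsymbol\xi\|^2/q$, and $W_j=\sqrt\gamma\,x_j+\mathcal N(0,1)$ is the projection of the corresponding data column on $\boldsymbol\xi/\|\boldsymbol\xi\|$. Given $\boldsymbol\xi$,

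$$\mathbb E\tanh^2(\sqrt\gamma\,W_j)\le\min\{1,\gamma(1+\gamma)\}\le2\gamma.$$

The conditional covariance of $\mathbf x$ is at most $\mathbf I$, so $\mathbb E\langle\hat{\mathbf u}',\mathbf x\rangle^2\le2\lambda n+1$. The test therefore accepts a uniform string with probability at most $C/L$.

By pseudorandomness, it accepts $G(\mathbf s)$ with probability at most $C/L$ for uniform $\mathbf s$. With (7), this bounds $\mathbb E[\mathrm{E.V}]$ on average over $\mathbf s$, and hence for some $\mathbf s$. □

### 5.3. Proof of Theorem 4

*Proof.* (a) View each sample as a tensor, and contract every mode except the $j$th with $\mathbf e$. The result has law $\mathcal N(0,\mathbf I_d+\lambda\kappa_j^2\mathbf u_j\mathbf u_j^\top)$, where

$$\kappa_j=\prod_{i\ne j}\langle\mathbf u_i,\mathbf e\rangle\ge\eta^{k-1}.$$

By Lemma 3, the $k$ sample covariance matrices have spectral error $O(\sqrt{d/n})$ with probability $0.9$. By the Davis–Kahan theorem, their leading eigenvectors satisfy

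$$1-\langle\hat{\mathbf u}_j,\mathbf u_j\rangle^2=O\big(d/(n\eta^{4(k-1)})\big).$$

The tensor product of the $\hat{\mathbf u}_j$ has the claimed expressed variance.

The supremum of a $k$-linear form over unit vectors is at most twice its maximum over $1/(2k)$-nets, which contain at most $(6k)^{dk}$ tuples. Hence $w(K)=O(\sqrt d)$, and Lemma 5 applies.

(b) We use the correlation argument of Feldman et al. (2017). For a subset of $\{1,\dots,d\}$ of size $\eta^2d$, write its normalized indicator as $\mathbf u=\eta\mathbf e+\sqrt{1-\eta^2}\,\mathbf a$, where $\mathbf a\perp\mathbf e$ is a unit vector.

Let $\Delta=d^{-1/2+\theta}$. For two independent uniform subsets, Hoeffding's inequality for sampling without replacement gives

$$\mathbb P[|\langle\mathbf a,\mathbf a'\rangle|>\Delta]\le2\exp(-\eta^2d^{2\theta}/2).$$

So for large $d$ there are $N\ge\exp(3d^\theta)$ subsets with pairwise $|\langle\mathbf a,\mathbf a'\rangle|\le\Delta$.

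For each of them, let $\mathbf v=\mathbf u^{\otimes k}$, $\mathbf b=\mathbf a^{\otimes k}$ and $\mathbf v_b=(1-\eta^2)^{k/2}\mathbf b$. Then $\|\mathbf v-\mathbf v_b\|^2=1-(1-\eta^2)^k\le k\eta^2$, and our choice of $\eta$ lets Lemma 1 apply. The data law can thus be made $p^{-2}$-close to

$$Q_{\mathbf b}=\mathcal N(0,\mathbf I+\lambda'\mathbf b\mathbf b^\top),\qquad\lambda'=(1-\eta^2)^k/2.$$

Let $f_{\mathbf b}$ be the density of $Q_{\mathbf b}$ relative to $\mathcal N(0,\mathbf I)$. A Gaussian integral gives

$$\mathbb E_{\mathcal N(0,\mathbf I)}\big[(f_{\mathbf b}-1)(f_{\mathbf b'}-1)\big]=\big(1-\lambda'^2\langle\mathbf b,\mathbf b'\rangle^2\big)^{-1/2}-1\le\langle\mathbf b,\mathbf b'\rangle^2/4.$$

Fix a query $\phi$. Suppose that for $J$ members of the family, its expectation under $Q_{\mathbf b}$ exceeds its expectation under $\mathcal N(0,\mathbf I)$ by more than $\Delta^k$. By the Cauchy–Schwarz inequality,

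$$J^2\Delta^{2k}\le J+J^2\Delta^{2k}/4,$$

so $J\le2p$. The same bound holds for deviations in the other direction.

The tolerance is $2\Delta^k\ge\Delta^k+2p^{-2}$. Fix the algorithm's coins, and answer every query with its expectation under $\mathcal N(0,\mathbf I)$. These answers are valid for all but $4p\exp(d^\theta)$ members, and they determine a single output $\hat{\mathbf u}$.

The Gram matrix of the vectors $\mathbf b$ has spectral norm at most $1+N\Delta^k$. Hence $\langle\hat{\mathbf u},\mathbf b\rangle^2$ averages to at most $1/N+\Delta^k$ over the family. The average expressed variance is then at most

$$\frac{4p\exp(d^\theta)}N+2\Big(\frac1N+\Delta^k\Big)+2k\eta^2=O(\log^{-2}p).$$

Averaging over the coins gives a member of the family with the claimed bound. □
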